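# Kernel Drift and a Sharp Cube-Root Law in Stochastic Reconfiguration

Claude

*Autonomous unpublished manuscript*

## Abstract

SPRING is a momentum variant of stochastic reconfiguration (SR) for variational Monte Carlo. Wang and Liu showed that at momentum $\mu=1$ its parameters can run away along the kernel of the SR matrix. In their examples the motion must be supplied by the initial momentum, and it leaves the energy unchanged. We ask whether kernel drift arises by itself, and what it costs in energy. It arises from zero initial momentum whenever rescaling a block of parameters only rescales the wavefunction, as in FermiNet. For homogeneous lattice wavefunctions with a nondegenerate exact ground state, we determine its cost. Under every nonincreasing, nonsummable step-size schedule, even an adaptive one, the energy error almost surely cannot decay faster than $\exp(-Ck^{1/3})$. Steps of order $k^{-2/3}$ attain this exponent locally, with any batch size $N_s\ge2$. More generally, steps of order $k^{-\alpha}$ with $1/2<\alpha<1$ give the sharp exponent $\min\{2\alpha-1,1-\alpha\}$. Taking $\mu$ slightly below one, or deleting the radial momentum at $\mu=1$, gives local linear convergence.

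## 1 Introduction

Variational Monte Carlo (VMC) approximates the lowest eigenvalue $E_{\rm GS}$ of a many-body Hamiltonian $\mathscr H$ by minimizing

$$L(\theta)=\frac{\langle\psi_\theta|\mathscr H|\psi_\theta\rangle}{\langle\psi_\theta|\psi_\theta\rangle},\qquad \theta\in\mathbb R^{N_p}.$$

Neural wavefunctions [1, 2] have made this approach very accurate. They are commonly trained by SR [3] or by its scalable forms, MinSR [4] and SPRING [5].

SPRING corrects the previous update using the current samples, after multiplying that update by a factor $\mu$. Its derivation from the Kaczmarz method gives $\mu=1$, but this value was found to be unstable [5]. Wang and Liu [6] proved stationarity bounds for $\mu<1$, with a sampling residual of order $1/N_s$. For $\mu=1$ they constructed trajectories that diverge along the kernel of the SR matrix. Goldshlager, Hu and Lin [7] related SPRING to accelerated sketch-and-project methods. They also proved a linear rate for the momentum-free method on linear models with quadratic losses under squared volume sampling.

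The wavefunctions in the divergence theorem of [6] depend on $\theta$ only through a fixed linear image $A\theta$. The component of the iteration orthogonal to $\ker A$ then obeys a closed recursion, so the drift does not alter any energy value. As noted in [6], the drift is also absent in exact arithmetic if the momentum starts at zero. This leaves a question: *when the kernel turns as the parameters move, does SPRING generate its own drift, and how much does the drift slow the convergence of the energy?*

We answer it for the kernel direction that comes from the arbitrary normalization of a wavefunction.

**Contributions.**

1. **Drift from rest.** At $\mu=1$, once a homogeneous block of parameters has moved, its norm grows at least linearly in the accumulated step-size. This holds for every sequence of samples (Theorem 3.1).
2. **A barrier for all schedules.** For nondegenerate homogeneous lattice wavefunctions, no nonincreasing, nonsummable schedule gives an energy error decaying faster than $\exp(-Ck^{1/3})$. The statement holds almost surely, from every nontrivial initialization (Theorem 3.2).
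3. **Matching convergence rates.** We find the sharp exponent for steps $k^{-\alpha}$, $1/2<\alpha<1$. Its maximum is $1/3$, attained at $\alpha=2/3$. For $\alpha\le1/2$, including constant steps, the decay is at best polynomial (Theorem 3.3).
4. **Removal of the barrier.** Damping the momentum, or projecting out its radial component, gives local linear convergence without a sampling floor (Theorem 4.1).

We know of no earlier upper or lower convergence rate for the VMC energy under SPRING with $\mu=1$.

Several ingredients have precedents. Norm growth of scale-invariant weights was studied by Arora, Li and Lyu [8]. Heo et al. [9] showed that momentum amplifies it and proposed a radial projection; see also the mechanical interpretation in [10]. Theorem 3.1 adapts their computation to SPRING, and Section 4 uses their remedy. Symmetry-induced zero modes of the SR matrix appear in [11]. Our upper bounds use the classical energy method for oscillators with vanishing damping (see, e.g., [12]). Our lower bound uses the principle that noise prevents convergence to an unstable set [13], applied quantitatively to the *direction* of the error. The main new results are Theorems 3.2 and 3.3.

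**Organization.** Section 2 fixes the setting. Section 3 treats $\mu=1$, and Section 4 shows how to recover linear convergence. Section 5 discusses the scope of the results. The longer proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathscr F_k$ for the $\sigma$-algebra generated by the batches up to iteration $k$. Positive constants $c,C$ may change from line to line but never depend on the iteration index. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 2 Background and Preliminaries

### 2.1 Variational Monte Carlo

We consider real wavefunctions. Let $\pi_\theta\propto\psi_\theta^2$ and $E_{\rm loc}=\mathscr H\psi_\theta/\psi_\theta$. The SR matrix and the energy gradient are

$$S(\theta)=\operatorname{Cov}_{\pi_\theta}(\nabla_\theta\log|\psi_\theta|),\qquad g(\theta)=2\operatorname{Cov}_{\pi_\theta}(\nabla_\theta\log|\psi_\theta|,E_{\rm loc}).$$

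At iteration $k$ a batch $\mathcal B_k$ of $N_s\ge2$ configurations is drawn. Let $O_k\in\mathbb R^{N_p\times N_s}$ and $\bar E_k\in\mathbb R^{N_s}$ contain the sampled logarithmic derivatives and local energies, centered by their batch means and divided by $\sqrt{N_s-1}$. Put $S_k=O_kO_k^\top$ and $g_k=2O_k\bar E_k$. Sample covariances are unbiased under i.i.d. sampling, so the same holds for $S_k$ and $g_k$.

### 2.2 SPRING

Given $\lambda>0$, $\mu\in[0,1]$ and steps $\eta_k>0$, the iteration is

$$(\lambda I+S_k)\Delta\theta_k=\lambda\mu\,\Delta\theta_{k-1}-\tfrac12g_k,\qquad \theta_{k+1}=\theta_k+\eta_k\Delta\theta_k. \tag{SPRING}$$

We always start from rest, $\Delta\theta_{-1}=0$, and write

$$t_k=\sum_{j<k}\eta_j,\qquad \mathrm{err}_k=L(\theta_k)-E_{\rm GS}.$$

### 2.3 Homogeneous Wavefunctions

Write $\theta=(w,\xi)$. We call $w$ a *homogeneous block* if, for some $m$,

$$\psi_{(aw,\xi)}=a^m\psi_{(w,\xi)}\qquad\text{for all }a>0.$$

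The coefficients of a linear expansion of $\psi$ form such a block. So do the weights and biases of the final linear maps that produce the orbitals in FermiNet [2], with $m$ equal to the number of electrons.

## 3 Theoretical Analysis of SPRING with $\mu=1$

### 3.1 Kernel Drift from Rest

**Theorem 3.1.** *Let $w$ be a homogeneous block, $w_0\ne0$, and $\mu=1$. For arbitrary batches, vectors $\bar E_k$ and positive steps, the radial velocities $v_k=w_k^\top\Delta w_k/\|w_k\|$ satisfy*

$$0=v_0\le v_1\le\cdots,\qquad \eta_kv_k\le\|w_{k+1}\|-\|w_k\|\le\eta_kv_{k+1}.$$

*If $j$ is the first index with $\Delta w_j\ne0$, then $v_{j+1}>0$. In that case $\|w_k\|\ge c\,t_k$ for some $c>0$ and all $k$.*

*Proof.* Euler's identity gives $w^\top\nabla_w\log|\psi_\theta|=m$ at every sampled configuration. Centering removes this constant, so $(w_k,0)^\top O_k=0$. Multiplying (SPRING) by $(w_k,0)^\top$ gives

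$$w_k^\top\Delta w_k=\mu\,w_k^\top\Delta w_{k-1}. \tag{3.1}$$

In particular $v_0=0$. Suppose $w_k\neq0$ and $v_k\ge0$. The convex function $\tau\mapsto\|w_k+\tau\Delta w_k\|$ is then positive for $\tau\ge0$. Its slope is $v_k$ at $\tau=0$ and, by (3.1), $v_{k+1}$ at $\tau=\eta_k$. This proves the inequalities by induction. Finally, $w_j^\top\Delta w_j=0$ by (3.1), so $w_{j+1}^\top\Delta w_j=\eta_j\|\Delta w_j\|^2>0$. ∎

**Remark 3.1.** The theorem covers Markov chain sampling and local-energy clipping. It also covers the norm constraint of [5], with $\eta_k$ read as the step actually taken. Since $\nabla_w\log|\psi_\theta|$ scales as $1/\|w\|$, the regularization acting on the normalized block is $\lambda\|w_k\|^2\ge c\,t_k^2$. The drift therefore gradually turns off the SR preconditioning of that block.

### 3.2 A Lower Bound for All Step-Size Schedules

To measure the effect on the energy, we take all of $\theta$ to be one homogeneous block.

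**Assumption 3.1.**

1. The configuration space is finite, and $\mathscr H$ is real symmetric with a simple lowest eigenvalue.
2. $N_p\ge2$, and $\theta\mapsto\psi_\theta\neq0$ is smooth and homogeneous on $\mathbb R^{N_p}\setminus\{0\}$.
3. For a unit vector $u_*$, the function $\psi_{u_*}$ is a ground state without zeros, and $\ker S(u_*)=\operatorname{span}(u_*)$.
4. Given $\mathscr F_{k-1}$, the samples in $\mathcal B_k$ are i.i.d. with law $\pi_{\theta_k}$.

An example is the transverse-field Ising model with a *linear ansatz* $\psi_\theta=\sum_i\theta_i\varphi_i$, where the $\varphi_i$ are linearly independent and their span contains the ground state.

From now on, $\theta_0\ne0$ is fixed, $r_k=\|\theta_k\|$ and $u_k=\theta_k/r_k$.

**Theorem 3.2.** *Let Assumption 3.1 hold, with $\mu=1$ and $u_0\ne u_*$. Let the steps be positive and nonincreasing, with $\sum_k\eta_k=\infty$. Each $\eta_k$ may depend on the batches before iteration $k$. Then, almost surely on $\{u_k\to u_*\}$, there is a finite random $C$ such that*

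$$\mathrm{err}_k\ge\exp(-Ck^{1/3})\qquad\text{for infinitely many }k. \tag{3.2}$$

*Proof.* See Appendix B. ∎

The bound is stated along a subsequence because an oscillating trajectory may pass very close to the ground state at isolated times. For a linear ansatz the conditioning can be removed.

**Corollary 3.1.** *In Theorem 3.2, suppose that the ansatz is linear and that $\psi_{\theta_0}$ is not a ground state. Then (3.2) holds almost surely.*

*Proof.* The claim is immediate if $\mathrm{err}_k\not\to0$. Otherwise $u_k$ approaches $\{u_*,-u_*\}$. Since $v_k\ge0$, we have $u_k^\top u_{k+1}>0$, so $u_k$ converges to one of these two points. Apply Theorem 3.2 to each. ∎

**Heuristic explanation.** Near $u_*$ the error behaves like an oscillator with friction $r_k^{-2}$ and squared frequency $\eta_kr_k^{-2}$. Its slower mode decays at rate about $\min\{\eta_k,r_k^{-2}\}$. Theorem 3.1 gives $r_k\ge ct_k$, and for every $T>0$,

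$$\sum_{k<K}\min\{\eta_k,t_k^{-2}\}\le \eta_0+T+K/T^2 .$$

The choice $T=K^{1/3}$ explains the exponent. This argument ignores the faster mode of an overdamped oscillator, onto which a schedule might steer the trajectory. The main step of the proof shows that Monte Carlo noise limits what such steering can gain.

### 3.3 Sharp Rates for Power-Law Schedules

**Theorem 3.3.** *Let Assumption 3.1 hold, with $\mu=1$ and $\eta_k=\eta_0(1+k/k_0)^{-\alpha}$, where $k_0>0$ and $0\le\alpha<1$. Put $\beta=\min\{2\alpha-1,1-\alpha\}$.*

1. *If $u_0\ne u_*$, then almost surely on $\{u_k\to u_*\}$ there is a finite $C$ such that, for infinitely many $k$,*
$$\mathrm{err}_k\ge\begin{cases}k^{-C},&\alpha\le1/2,\\ \exp(-Ck^\beta),&\alpha>1/2.\end{cases}$$
2. *There is $c_*>0$, depending only on $\mathscr H$, the ansatz and $N_s$, with the following property. Fix $\alpha>1/2$, $\eta_0\le c_*$, a radius $r_0$ with $\lambda r_0^2\ge1/c_*$, and $\rho\in(0,1)$. There is $c>0$ such that, for every $u_0$ sufficiently close to $u_*$, with probability at least $1-\rho$,*
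$$u_k\to u_*\qquad\text{and}\qquad \mathrm{err}_k\le\exp(-ck^\beta)\ \text{ for all }k.$$

*Proof.* See Appendix C. ∎

At $\alpha=2/3$ we have $\beta=1/3$. The exponent in Theorem 3.2 is thus optimal for every problem satisfying Assumption 3.1. In the range $1/2<\alpha<2/3$, steps that decay more slowly give strictly slower convergence.

## 4 Restoring Linear Convergence

Following the idea of [9], we can delete the radial momentum before each solve:

$$(\lambda I+S_k)\Delta\theta_k=\lambda(I-u_ku_k^\top)\Delta\theta_{k-1}-\tfrac12g_k. \tag{4.1}$$

This costs $O(N_p)$ additional operations. All other components of the momentum keep the weight $\mu=1$.

**Theorem 4.1.** *Let Assumption 3.1 hold. Fix a constant step $\eta\le c_*$, a radius $r_0$ with $\lambda r_0^2\ge1/c_*$, and $\rho\in(0,1)$. Run either (SPRING) with a fixed $\mu\in[1-c_*,1)$, or (4.1). There is $c>0$ such that, for every $u_0$ sufficiently close to $u_*$, with probability at least $1-\rho$,*

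$$r_k\le2r_0\qquad\text{and}\qquad\mathrm{err}_k\le e^{-ck}\qquad\text{for all }k.$$

*Proof.* See Appendix C. ∎

With the same step and the same starting point $u_0\neq u_*$, unmodified SPRING at $\mu=1$ approaches $u_*$ at best polynomially, by Theorem 3.3. It differs from (4.1) only by a vector in $\ker S_k$ at each step. The loss of linear convergence is therefore caused by the kernel drift.

## 5 Conclusion and Discussion

Motion along a fixed kernel does not affect the energy. The normalization direction, however, turns with the parameters, and SPRING converts ordinary optimization steps into radial velocity. At $\mu=1$ this velocity is never lost. In the setting of Assumption 3.1, the best attainable decay of the energy error is then $\exp(-\Theta(k^{1/3}))$.

Theorem 3.1 applies to full networks such as FermiNet. The rate theorems are narrower. They assume one homogeneous block, an exactly representable ground state and independent samples, without clipping or a norm constraint. The upper bounds are local, and we do not track the dependence of constants on system size. The results establish a slowdown and do not explain the abrupt instabilities seen in [5, 6]. It remains open whether the cube-root law persists when further, non-homogeneous parameters are trained as well.

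## References

[1] G. Carleo and M. Troyer. Solving the quantum many-body problem with artificial neural networks. *Science* 355, 2017.

[2] D. Pfau, J. S. Spencer, A. G. D. G. Matthews and W. M. C. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Phys. Rev. Research* 2, 2020.

[3] S. Sorella. Generalized Lanczos algorithm for variational quantum Monte Carlo. *Phys. Rev. B* 64, 2001.

[4] A. Chen and M. Heyl. Empowering deep neural quantum states through efficient optimization. *Nature Physics* 20, 2024.

[5] G. Goldshlager, N. Abrahamsen and L. Lin. A Kaczmarz-inspired approach to accelerate the optimization of neural network wavefunctions. *J. Comput. Phys.* 516, 2024.

[6] Y. Wang and X. Liu. Momentum stability and adaptive control in stochastic reconfiguration. arXiv:2604.18357.

[7] G. Goldshlager, J. Hu and L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. arXiv:2508.21022.

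[8] S. Arora, Z. Li and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

[9] B. Heo et al. AdamP: slowing down the slowdown for momentum optimizers on scale-invariant weights. *ICLR*, 2021.

[10] H. Tanaka and D. Kunin. Noether's learning dynamics: role of symmetry breaking in neural networks. *NeurIPS*, 2021.

[11] A. Attar, A. M. Aboussalah and M. Hibat-Allah. Quantum geometric tensor preconditioning for stable training of recurrent neural quantum states. arXiv:2608.18065.

[12] A. Cabot, H. Engler and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361, 2009.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[14] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

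## A Reduction to a Random Oscillator

By homogeneity, replacing $(\theta,\Delta\theta)$ with $\sqrt\lambda\,(\theta,\Delta\theta)$ reduces the problem to $\lambda=1$. Choose orthonormal coordinates in which $u_*=(1,0)$. Write $\theta_k=(s_k,\theta_k')$ and $\Delta\theta_k=(a_k,b_k)$, and define

$$z_k=\theta_k'/s_k\quad(s_k>0),\qquad p_k=s_kb_{k-1}-a_{k-1}\theta_k',\qquad X_k=(z_k,p_k),$$

$$\varepsilon_k=r_k^{-2},\qquad h_k=\eta_k\varepsilon_k.$$

All these quantities are $\mathscr F_{k-1}$-measurable.

Let $G(z;\mathcal B)$ and $2f(z;\mathcal B)$ be the sampled SR matrix and gradient of the ansatz $z\mapsto\psi_{(1,z)}$. There are finitely many batches, and both functions are smooth near $z=0$. The local energy of an eigenstate is constant, so $f(0;\mathcal B)=0$. Define the random matrices

$$G=G(0;\mathcal B)\succeq0,\qquad F=\partial_zf(0;\mathcal B).$$

The symbols $\mathbb P_*$ and $\mathbb E_*$ refer to an i.i.d. batch from $\pi_{u_*}$. For small $z_k$, the conditional law of $\mathcal B_k$ is within $C\|z_k\|$ of $\mathbb P_*$ in total variation.

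**Lemma A.1.** *The matrices $\bar G=\mathbb E_*G$ and $H=\mathbb E_*F$ are symmetric positive definite, and $L(1,z)-E_{\rm GS}\asymp\|z\|^2$ near zero. Moreover, $q:=\mathbb P_*(G=F=0)>0$.*

*Proof.* The matrix $\bar G$ is the restriction of $S(u_*)$ to $u_*^\perp$, so it is positive definite. Differentiate the identity $\mathbb E_{\pi_{(1,z)}}f(z;\mathcal B)=\frac12\nabla_zL$ at zero. Since $f(0;\mathcal B)=0$, this gives $H=\frac12\nabla_z^2L(1,0)$. The energy error is at least the spectral gap times the infidelity with the ground state, and the infidelity equals $z^\top\bar Gz+O(\|z\|^3)$. Hence $H\succ0$. Finally, if all samples coincide, centering gives $G=F=0$. ∎

For $\eta,\varepsilon>0$, define the *linear step* $X=(z,p)\mapsto X^+$ by

$$p^+=(I+\varepsilon G)^{-1}(\mu p-Fz),\qquad z^+=z+\eta\varepsilon\,p^+. \tag{A.1}$$

We write $X_k^+$ for this step applied to $X_k$ with $\eta_k,\varepsilon_k,\mathcal B_k$. For (4.1) we take $\mu=1$ in (A.1).

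Let $v_k=u_k^\top\Delta\theta_k$ and $\tilde v_k=u_k^\top\Delta\theta_{k-1}$. By (3.1), $v_k=\mu\tilde v_k$ for (SPRING), while $v_k=0$ for (4.1). The convexity argument of Theorem 3.1 gives, in both cases,

$$0\le v_k\le\tilde v_{k+1},\qquad 0\le r_{k+1}-r_k\le\eta_k\tilde v_{k+1}. \tag{A.2}$$

**Lemma A.2.** *There is $c_1\in(0,1]$ such that, if $r_k\ge1$, $s_k>0$ and $\|z_k\|\le c_1$, then*

$$\|p_{k+1}-p_k^+\|\le C\|z_k\|\big(\varepsilon_k\|p_k\|+\|z_k\|\big), \tag{A.3}$$

$$\tilde v_{k+1}\le v_k+2h_k\|p_{k+1}\|^2,\qquad \angle(u_k,u_{k+1})\le2h_k\|p_{k+1}\|. \tag{A.4}$$

*If also $s_{k+1}>0$ and $\|z_{k+1}\|\le c_1$, then*

$$z_{k+1}-z_k=\frac{\eta_k\,p_{k+1}}{s_ks_{k+1}}=\vartheta_kh_kp_{k+1},\qquad 0<\vartheta_k\le2,\qquad \sqrt{\varepsilon_k}\,|\vartheta_k-1|\le Ce_k, \tag{A.5}$$

*where $e_k=\|z_k\|+\|z_{k+1}\|+r_k^{-1}-r_{k+1}^{-1}$.*

*Proof.* The Jacobian of $\theta\mapsto z$ at $\theta_k$ is $J=s_k^{-1}(-z_k,\ I)$. We have

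$$S_k=J^\top G(z_k;\mathcal B_k)J,\qquad g_k=2J^\top f(z_k;\mathcal B_k),\qquad Ju_k=0.$$

Direct substitution gives $p_k=s_k^2J\Delta\theta_{k-1}$ and $p_{k+1}=s_kb_k-a_k\theta_k'=s_k^2J\Delta\theta_k$. Applying $s_k^2J$ to either update rule therefore yields

$$p_{k+1}=\mu p_k-(I+z_kz_k^\top)\big(s_k^{-2}G(z_k;\mathcal B_k)p_{k+1}+f(z_k;\mathcal B_k)\big).$$

Since $s_k^{-2}=\varepsilon_k(1+\|z_k\|^2)$, this reads

$$\big(I+\varepsilon_kG+O(\varepsilon_k\|z_k\|)\big)p_{k+1}=\mu p_k-Fz_k+O(\|z_k\|^2).$$

Now (A.3) follows from $\|(I+\varepsilon_kG)^{-1}\|\le1$.

Let $\Delta^\perp=\Delta\theta_k-v_ku_k$. Because $\Delta\theta_k-a_k(1,z_k)=(0,p_{k+1}/s_k)$, we have $\|\Delta^\perp\|\le\|p_{k+1}\|/s_k$. Then (A.4) follows from $r_{k+1}\ge r_k+\eta_kv_k$ and

$$\tilde v_{k+1}=\frac{v_k(r_k+\eta_kv_k)+\eta_k\|\Delta^\perp\|^2}{r_{k+1}},\qquad \tan\angle(u_k,u_{k+1})=\frac{\eta_k\|\Delta^\perp\|}{r_k+\eta_kv_k}.$$

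The first identity in (A.5) is a direct computation. It gives

$$\vartheta_k=\frac{r_k}{r_{k+1}}\sqrt{(1+\|z_k\|^2)(1+\|z_{k+1}\|^2)},$$

which implies the remaining bounds. ∎

**Lemma A.3.** *Let $Y_k$ be bounded and $\mathscr F_k$-measurable, and let $P_k,Q_k\ge0$ be $\mathscr F_{k-1}$-measurable. Suppose that*

$$\mathbb E[Y_k|\mathscr F_{k-1}]\ge P_k-Q_k,\qquad \mathbb E[Y_k^2|\mathscr F_{k-1}]\le C(P_k+Q_k).$$

*Then almost surely there is a finite $C'$ with $\sum_{k<K}Y_k\ge-C'-2\sum_{k<K}Q_k$ for all $K$.*

*Proof.* Let $M_K=\sum_{k<K}(Y_k-\mathbb E[Y_k|\mathscr F_{k-1}])$. Almost surely, a square-integrable martingale converges on $\{\langle M\rangle_\infty<\infty\}$ and is $o(\langle M\rangle_K)$ on the complement [14, §§12.13–12.14]. Hence $|M_K|\le C'+\sum_{k<K}(P_k+Q_k)$. Adding the conditional means proves the claim. ∎

## B Proof of Theorem 3.2

Throughout this appendix $\mu=1$.

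### B.1 A Potential for the Overdamped Regime

We construct a version of $\log\|X\|^2$ whose mean decreases by at most $O(\eta)$ per step, even when the friction $\varepsilon$ is much larger than $\eta$.

**Lemma B.1.** *There are $c_0\in(0,\frac12]$ and functions $\Psi(X;\eta,\varepsilon)\in\mathbb R$ and $\sigma(X;\eta,\varepsilon)\in[0,1]$, defined for $X\ne0$ and*

$$(\eta,\varepsilon)\in\mathcal D=\{0<\varepsilon\le c_0,\ 0<\eta\le c_0\varepsilon\},$$

*with the following properties. All constants are deterministic.*

1. *$\big|\Psi-2\log\|X\|\big|\le C\log(1/\eta)$.*
2. *$|\eta\,\partial_\eta\Psi|+|\varepsilon\,\partial_\varepsilon\Psi|\le C\varepsilon^{-1/2}$.*
3. *The increment $Y=\Psi(X^+;\eta,\varepsilon)-\Psi(X;\eta,\varepsilon)$ satisfies*
$$|Y|\le C,\qquad \mathbb E_*Y\ge\varepsilon\sigma-C\eta,\qquad \mathbb E_*Y^2\le C(\varepsilon\sigma+\eta).$$
4. *If all hypotheses of Lemma A.2 hold, $(\eta_k,\varepsilon_k)\in\mathcal D$, $X_k\neq0$ and $e_k$ is sufficiently small, then*
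$$|\Psi(X_{k+1};\eta_k,\varepsilon_k)-\Psi(X_k^+;\eta_k,\varepsilon_k)|\le Ce_k.$$

*Proof.* **Step 1: the slow coordinate.** Put $\kappa=\eta/\varepsilon$, $G_\varepsilon=(I+\varepsilon G)^{-1}G$ and $F_\varepsilon=(I+\varepsilon G)^{-1}F$. Consider the matrix equation

$$(\Gamma+\varepsilon I)\,\mathbb E_*[G_\varepsilon-\kappa F_\varepsilon\Gamma]=I.$$

At $(\varepsilon,\kappa)=(0,0)$ it reads $\Gamma\bar G=I$. The implicit function theorem gives a smooth solution $\Gamma(\varepsilon,\kappa)$ near that point. Set

$$D=G_\varepsilon-\kappa F_\varepsilon\Gamma,\qquad Z=I-(\Gamma+\varepsilon I)D.$$

Then $\mathbb E_*Z=0$. On $\{G=F=0\}$ we have $Z=I$, so

$$\mathbb E_*\|Zx\|^2\ge q\|x\|^2\qquad\text{for every vector }x. \tag{B.1}$$

With $y=z/\eta+\Gamma p$, the linear step becomes

$$p^+=p-\varepsilon Dp-\eta F_\varepsilon y,\qquad y^+=y+\varepsilon Zp-\eta(\Gamma+\varepsilon I)F_\varepsilon y.$$

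For constants $A,A'\ge1$ to be chosen, define

$$x=\sqrt{A\varepsilon}\,p,\qquad W=(y,x),\qquad \sigma=\frac{\|x\|^2}{\|W\|^2},\qquad \Psi=\log\|W\|^2-A'\sigma.$$

We take $c_0\le1/A$. As a function of $W$, $\Psi$ has gradient $O(1/\|W\|)$, and

$$y^+=y+\sqrt{\varepsilon/A}\,Zx+O(\eta\|W\|),\qquad x^+=x-\varepsilon Dx+O(\eta\|W\|). \tag{B.2}$$

**Step 2: proof of (3).** The remainders in (B.2) change $Y$ by $O(\eta)$, so we may omit them. By scaling, assume $\|W\|=1$. Define

$$\tau_1=\|y^+\|^2-\|y\|^2=2\sqrt{\varepsilon/A}\,y^\top Zx+(\varepsilon/A)\|Zx\|^2,\qquad \tau_2=\|x^+\|^2-\|x\|^2.$$

Then $|\tau_1|\le C\sqrt{\varepsilon\sigma}$ and $|\tau_2|\le C\varepsilon\sigma$. Let $\gamma>0$ be the least eigenvalue of $\bar G$. Since $\mathbb E_*D\to\bar G$ as $(\varepsilon,\kappa)\to0$, and by (B.1), for small $c_0$ we have

$$\mathbb E_*\tau_2\le-\gamma\varepsilon\sigma,\qquad \mathbb E_*\tau_1\ge\frac{q\varepsilon\sigma}{A},\qquad \mathbb E_*\tau_1^2\le\frac{C_1\varepsilon(1-\sigma)}{A}+C\varepsilon^2,$$

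where $C_1$ does not depend on $A$. Moreover,

$$\sigma^+-\sigma=\frac{(1-\sigma)\tau_2-\sigma\tau_1}{1+\tau_1+\tau_2}=(1-\sigma)\tau_2-\sigma\tau_1+\sigma\tau_1^2+O(\varepsilon^{3/2}\sigma).$$

Taking expectations,

$$\mathbb E_*[\sigma^+-\sigma]\le-\varepsilon\sigma\Big[\Big(\gamma-\frac{C_1}{A}\Big)(1-\sigma)+\frac qA\,\sigma-C\sqrt\varepsilon\Big].$$

Fix $A\ge\max\{1,2C_1/\gamma\}$, and then take $c_0$ small. The bracket is now bounded below by a positive constant on all of $0\le\sigma\le1$. At $\sigma=1$, which is the fast mode, this is due entirely to the sampling noise (B.1).

We also have $\mathbb E_*\log(1+\tau_1+\tau_2)\ge-C\varepsilon\sigma$. A sufficiently large $A'$ therefore makes the mean increment of $\Psi$ at least $\varepsilon\sigma$. The increment itself is $O(\sqrt{\varepsilon\sigma})$. Restoring the $O(\eta)$ terms proves (3).

**Step 3: the remaining bounds.** The linear map $X\mapsto W$ and its inverse have norms at most $C/\eta$, which proves (1). By definition,

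$$\|p\|+\|z\|/\eta\le C\varepsilon^{-1/2}\|W\|. \tag{B.3}$$

At fixed $X$, both $\|\eta\partial_\eta W\|$ and $\|\varepsilon\partial_\varepsilon W\|$ are bounded by a constant times the left side of (B.3). This proves (2).

Finally, (A.3), (A.5) and (B.3) give $\|p_{k+1}-p_k^+\|\le Ce_k\|W\|$ and

$$\frac{\|z_{k+1}-z_k^+\|}{\eta_k}\le\varepsilon_k|\vartheta_k-1|\,\|p_k^+\|+2\varepsilon_k\|p_{k+1}-p_k^+\|\le Ce_k\|W\|.$$

Since $\|W^+\|\asymp\|W\|$, this proves (4). ∎

### B.2 Estimation of $\|X_k\|$

For $k\ge1$, let $\underline k$ be the largest power of two not exceeding $k$. Define

$$\mathcal I=\{k\ge1:\ r_k^3\le\underline k,\ \ \eta_{\underline k}\,r_k^2\le c_0\},\qquad d_k=\log\frac{h_{k-1}}{h_k}\ge0.$$

The event $\{k\in\mathcal I\}$ belongs to $\mathscr F_{k-1}$. Since $r_k$ is nondecreasing, $\mathcal I$ meets each dyadic block $[2^n,2^{n+1})$ in an initial segment.

Let $\mathcal A$ be the event that $u_k\to u_*$ and $\|z_k\|$ is summable over large $k$. Constants in pathwise estimates on $\mathcal A$ may depend on the trajectory.

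**Lemma B.2.** *Under the hypotheses of Theorem 3.2, almost surely on $\mathcal A$, for all large $K$,*

$$-\log\|X_K\|\le C\Big[\sum_{k<K,\ k\in\mathcal I}(\eta_k+r_kd_k)+\sum_{1\le k<K,\ k\notin\mathcal I}k^{-2/3}+\log K\,\log\frac K{\eta_K}\Big].$$

*Proof.* We first show that $X_k\ne0$ whenever $s_k>0$. If $X_k=0$ with $k\ge1$, then $\theta_k$ and $\Delta\theta_{k-1}$ are multiples of $u_*$. So is $\theta_{k-1}$, and it is a positive multiple because $\theta_{k-1}^\top\theta_k>0$. Hence $g_{k-1}=0$ and $S_{k-1}u_*=0$, which forces $\Delta\theta_{k-2}=\Delta\theta_{k-1}$. Thus $X_{k-1}=0$. Descending to $k=0$ contradicts $u_0\ne u_*$.

On $\mathcal A$ the iterate moves, so Theorem 3.1 gives

$$r_k\ge ct_k\ge ck\eta_k,\qquad r_k\to\infty. \tag{B.4}$$

From some index onward, Lemma A.2 applies, the $e_k$ are small and summable, and $(\eta_k,\varepsilon_k)\in\mathcal D$ for $k\in\mathcal I$. Split the indices from there to $K-1$ into $O(\log K)$ intervals. Each interval lies in one dyadic block, and either inside or outside $\mathcal I$.

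**Intervals inside $\mathcal I$.** Put

$$Y_k=\Psi(X_k^+;\eta_k,\varepsilon_k)-\Psi(X_k;\eta_k,\varepsilon_k)$$

when $k\in\mathcal I$, $\varepsilon_k\le c_0$, $s_k>0$ and $\|z_k\|\le c_1$. Put $Y_k=0$ otherwise. These conditions are $\mathscr F_{k-1}$-measurable. Replacing $\mathbb P_*$ by the conditional law of $\mathcal B_k$ changes the first two moments of $Y_k$ by $O(\|z_k\|)$. By Lemma B.1(3), Lemma A.3 applies with $P_k=\varepsilon_k\sigma(X_k;\eta_k,\varepsilon_k)$ and $Q_k=C(\eta_k+\|z_k\|)$ at these indices, and $P_k=Q_k=0$ elsewhere. Almost surely on $\mathcal A$,

$$\sum_{k<K}Y_k\ge-C-C\sum_{k<K,\ k\in\mathcal I}\eta_k. \tag{B.5}$$

The set $\mathcal D$ is convex in $(\log\eta,\log\varepsilon)$, and both parameters are nonincreasing in $k$. By Lemma B.1(2), changing the parameters from index $k-1$ to index $k$ within an interval changes $\Psi$ by at most $Cr_kd_k$. Telescoping over an interval $[i,j]$ and using parts (1) and (4), we obtain

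$$2\log\frac{\|X_{j+1}\|}{\|X_i\|}\ge\sum_{k=i}^j(Y_k-Ce_k-Cr_kd_k)-C\log\frac K{\eta_K}. \tag{B.6}$$

**Intervals outside $\mathcal I$.** Here either $r_k^3>\underline k$ or, by (B.4), $c_0<\eta_{\underline k}r_k^2\le Cr_k^3/\underline k$. In both cases $r_k^3\ge ck$. Let $\nu=\underline k^{-2/3}$, which is constant on the interval. Then

$$\varepsilon_k\le C\nu,\qquad h_k\le\frac C{kr_k}\le C\nu^2.$$

By (A.1), (A.3) and (A.5),

$$\|p_{k+1}-p_k\|\le C(\|z_k\|+\nu\|p_k\|),\qquad \|z_{k+1}-z_k\|\le C\nu^2\|p_{k+1}\|.$$

Each step therefore multiplies the norm $\|z\|+\nu\|p\|$ by $1+O(\nu)$. Hence

$$\log\frac{\|X_{j+1}\|}{\|X_i\|}\ge-C\sum_{k=i}^jk^{-2/3}-C\log K. \tag{B.7}$$

Summing (B.6) and (B.7) over the intervals and applying (B.5) proves the lemma. ∎

### B.3 Completion of the Proof

On $\{u_k\to u_*\}\setminus\mathcal A$ we have $\|z_k\|\ge k^{-2}$ infinitely often, and Lemma A.1 gives the result. We may therefore work on $\mathcal A$.

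The $g_k$ are bounded along the trajectory, and $\|\Delta\theta_k\|\le\|\Delta\theta_{k-1}\|+\|g_k\|/2$. Thus $r_k\le Ck^2$. By (A.5), for large $K$,

$$\|X_K\|\le CK^4\eta_K^{-1}\big(\|z_{K-1}\|+\|z_K\|\big). \tag{B.8}$$

For $k\in\mathcal I$ we have $r_k\le k^{1/3}$ and, by (B.4), $\eta_k\le Ck^{-2/3}$. Lemma B.2 gives

$$-\log\|X_K\|\le C\Big[K^{1/3}+\sum_{1\le k<K}k^{1/3}d_k+\log K\,\log\frac K{\eta_K}\Big]. \tag{B.9}$$

It remains to choose $K$. By Cauchy condensation, $\sum_M2^M\eta_{2^M}=\infty$. Hence $\eta_{2^M}\ge4^{-M}$ for infinitely many $M$. For each such $M$,

$$\sum_{n\le M}2^{-n/3}\sum_{1\le k<2^n}k^{1/3}d_k\le C\sum_{k=1}^{2^M}d_k=C\log\frac{h_0}{h_{2^M}}\le CM.$$

Some $n\in[M/2,M]$ therefore contributes at most a constant to the outer sum. For $K=2^n$ we obtain $\sum_{1\le k<K}k^{1/3}d_k\le CK^{1/3}$ and $\eta_K\ge K^{-4}$.

These $K$ form an unbounded sequence. Along it, (B.8) and (B.9) give

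$$\max\{\|z_{K-1}\|,\|z_K\|\}\ge\exp(-CK^{1/3}).$$

Lemma A.1 now yields (3.2). ∎

## C Proofs of Theorems 3.3 and 4.1

### C.1 Energy Estimates

For the linear step (A.1), put

$$h=\eta\varepsilon,\qquad \phi=\varepsilon+1-\mu,\qquad \delta=\min\{\phi,h/\phi\},$$

$$\mathcal E(X)=z^\top Hz+h\|p\|^2,\qquad \mathcal V(X)=\mathcal E(X)+c_2\,\delta\,z^\top p.$$

**Lemma C.1.** *There are $c_2,c_*\in(0,1)$ such that the following hold.*

1. *If $\mu=1$, $X\ne0$, and $h,\varepsilon$ are sufficiently small, then $Y=\log(\mathcal E(X^+)/\mathcal E(X))$ is uniformly bounded and $|\mathbb E_*Y|+\mathbb E_*Y^2\le C(\varepsilon+h)$.*
2. *If $\eta,\varepsilon,1-\mu\le c_*$, then $|\mathcal V-\mathcal E|\le\mathcal E/2$, $\mathcal V(X^+)\asymp\mathcal V(X)$, and $\mathbb E_*\mathcal V(X^+)\le(1-c\delta)\mathcal V(X)$.*

*Proof.* Let $x=\sqrt h\,p$ and $\tilde G=(\varepsilon G+(1-\mu)I)/\phi$. The matrix $\tilde G$ is uniformly bounded, and $\mathbb E_*\tilde G\succeq cI$. The linear step gives

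$$x^+=x-\phi\tilde Gx-\sqrt h\,Fz+O\big(\phi^2\|x\|+\phi\sqrt h\,\|z\|\big),\qquad z^+=z+\sqrt h\,x^+.$$

Thus $\mathcal E(X^+)/\mathcal E(X)=1+O(\phi+\sqrt h)$. Since $\mathbb E_*F=H=H^\top$, the terms of order $\sqrt h$ cancel in the mean:

$$\mathbb E_*\mathcal E(X^+)-\mathcal E(X)=-2\phi\,x^\top(\mathbb E_*\tilde G)x+O\big(\phi^2\|x\|^2+h\,\mathcal E(X)\big). \tag{C.1}$$

Expanding the logarithm proves (1).

For (2), the inequality $\delta\le\sqrt h$ gives $|\mathcal V-\mathcal E|\le\mathcal E/2$ when $c_2$ is small. We have

$$(z^+)^\top x^+-z^\top x=\sqrt h\,\|x^+\|^2+z^\top(x^+-x).$$

Multiply by $\delta/\sqrt h$ and use $\delta\phi\le h$ and $\delta\le\phi$. For small $c_*$, the mean increment of $\delta z^\top p$ is at most

$$-\delta z^\top Hz+C\delta\|x\|^2+C\sqrt{\delta\phi}\,\|z\|\|x\|+C\delta(\phi+h)\|z\|^2\le-\tfrac12\delta z^\top Hz+C\phi\|x\|^2.$$

Add $c_2$ times this bound to (C.1). For small $c_2$ and $c_*$, the friction term in (C.1) absorbs both $Cc_2\phi\|x\|^2$ and $O(\phi^2\|x\|^2)$. Finally, $h=\delta\max\{\phi,h/\phi\}\le2c_*\delta$. With $c_2$ fixed, decreasing $c_*$ therefore absorbs $O(h\mathcal E)$. ∎

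Write $\mathcal E_k,\mathcal V_k,\phi_k,\delta_k$ for these objects at $(\eta_k,\varepsilon_k)$. Under all hypotheses of Lemma A.2, with $h_k$ and $\phi_k$ small, (A.3) and (A.5) give

$$\|z_{k+1}-z_k^+\|+\sqrt{h_k}\,\|p_{k+1}-p_k^+\|\le Ce_k\sqrt{\mathcal E_k(X_k)}. \tag{C.2}$$

Here we used $h_k\le\eta_0\varepsilon_k$. Replacing $X_k^+$ by $X_{k+1}$ thus multiplies $\mathcal E_k$ by $1+O(e_k)$. The same holds for $\mathcal V_k$ in the range of Lemma C.1(2).

Both $\phi_k$ and $h_k/\phi_k$ are nonincreasing, and their product is $h_k$. Hence $h_{k+1}/h_k\le\delta_{k+1}/\delta_k\le1$. For every $X$ it follows that

$$\mathcal E_{k+1}(X)\ge\frac{h_{k+1}}{h_k}\mathcal E_k(X),\qquad \mathcal V_{k+1}(X)\le\Big(2-\frac{h_{k+1}}{h_k}\Big)\mathcal V_k(X)\le\frac{h_k}{h_{k+1}}\mathcal V_k(X), \tag{C.3}$$

where the second chain is in the range of Lemma C.1(2).

### C.2 Proof of Theorem 3.3(1)

By Lemma A.1 it suffices to treat trajectories with $\|z_k\|\le k^{-10}$ for all large $k$. They belong to $\mathcal A$ and satisfy $ck^{1-\alpha}\le r_k\le Ck^2$.

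Suppose first that $\alpha\le2/3$. Apply Lemma A.3 to $Y_k=\log(\mathcal E_k(X_k^+)/\mathcal E_k(X_k))$, set to zero unless $s_k>0$ and $\|z_k\|,h_k,\varepsilon_k$ are small. By Lemma C.1(1), we may take $P_k=0$ and $Q_k=C(\varepsilon_k+\|z_k\|)$ at the remaining indices. Together with (C.2) and (C.3), this gives

$$-\log\mathcal E_K(X_K)\le C\log K+C\sum_{1\le k<K}k^{2\alpha-2}.$$

The right side is $O(\log K)$ for $\alpha\le1/2$ and $O(K^{2\alpha-1})$ otherwise.

Suppose next that $\alpha>2/3$. By (A.5),

$$h_k\|p_{k+1}\|^2\le r_{k+1}^2\|z_{k+1}-z_k\|^2/\eta_k,$$

which is summable. Thus $v_k$ is bounded by (A.4). It follows from (A.2) that $r_k\asymp k^{1-\alpha}$ and $d_k=O(1/k)$. In particular, all large $k$ belong to $\mathcal I$. Lemma B.2 then gives $-\log\|X_K\|\le CK^{1-\alpha}$.

In both cases, (B.8) and Lemma A.1 finish the proof. ∎

### C.3 Proofs of Theorems 3.3(2) and 4.1

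For Theorem 3.3, put $\bar r_k=r_0+t_k$. For Theorem 4.1, put $\bar r_k=2r_0$ and $\beta=1$. Constants in this subsection are deterministic and independent of $z_0$.

Let $T$ be the first index $k$ at which one of the following conditions fails:

$$s_k>0,\qquad \sum_{j\le k}\|z_j\|\le c_1,\qquad r_k\le\bar r_k.$$

Then $\{T>k\}\in\mathscr F_{k-1}$, and $T\ge1$ for small $z_0$. For $k<T$, let $\chi_k=\mathcal V_k(X_k^+)/\mathcal V_k(X_k)$, with $\chi_k=0$ if $X_k=0$. Lemma C.1(2) and the total variation bound give

$$\mathbb E[\chi_k|\mathscr F_{k-1}]\le\exp(-c\delta_k+C\|z_k\|).$$

Therefore $\prod_{j<k\wedge T}\chi_j\exp(c\delta_j-C\|z_j\|)$ is a nonnegative supermartingale starting at one. By the maximal inequality, it stays below $1/\rho$ with probability at least $1-\rho$. We work on this event.

For $k<T$ we have $\sum_{j<k}e_j\le2c_1+1$. Using $p_0=0$, (C.2) and (C.3), we obtain

$$\mathcal V_k(X_k)\le\frac C\rho\,\frac{h_0}{h_k}\exp\Big(-c\sum_{j<k}\delta_j\Big)\|z_0\|^2.$$

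The condition $r_j\le\bar r_j$ implies $\delta_j\ge c(1+j)^{\beta-1}$. It also bounds $h_0/h_k$ by a fixed polynomial in $k$. Hence

$$\mathcal V_k(X_k)\le C\|z_0\|^2\exp(-ck^\beta)\qquad(k<T). \tag{C.4}$$

We claim that $T=\infty$ if $z_0$ is small enough. Suppose that $T<\infty$. By (A.1) and (A.3), $h_k\|p_{k+1}\|^2\le C\mathcal V_k(X_k)$ for every $k<T$. The angle bound in (A.4), together with (C.4), then gives

$$s_T>0,\qquad \sum_{j\le T}\|z_j\|\le C\|z_0\|\le c_1.$$

It remains to check the radius.

- In Theorem 3.3, (A.4) and (C.4) give $v_k=\tilde v_k\le C\|z_0\|^2\le1$ for $k\le T$. Thus $r_T\le r_0+t_T$ by (A.2).
- In Theorem 4.1, (A.4) gives $\tilde v_{k+1}\le\mu'\tilde v_k+C\mathcal V_k(X_k)$, where $\mu'=\mu<1$ for (SPRING) and $\mu'=0$ for (4.1). Hence $\sum_{k\le T}\tilde v_k\le C\|z_0\|^2$, and $r_T\le2r_0$ by (A.2).

All three conditions hold at $T$, a contradiction. Thus (C.4) holds for every $k$, and $u_k\to u_*$. By Lemma A.1,

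$$\mathrm{err}_k\le C\|z_0\|^2\exp(-ck^\beta).$$

Taking $C\|z_0\|^2\le1$ proves both theorems. ∎
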